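# Weak Learning of p-Norm Halfspaces from Few Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A halfspace with $p$-norm margin $\gamma$ can be learned from roughly $1/\gamma^2$ examples for every $2\le p<\infty$. We ask what advantage over random guessing can be guaranteed, in every dimension and under every distribution, from $m\le 1/\gamma^2$ examples. We give a learner with advantage $(m\gamma^2)^{p/2}$, up to factors polylogarithmic in $1/(m\gamma^2)$. The exponent cannot be lowered. The bound is tight for every $m$ when $p=2$ and for block $p$-norms, and it is tight for the ordinary $p$-norm when $m$ is bounded. For $1<p\le2$ the optimal advantage is $m\gamma^q$ up to logarithmic factors, where $q$ is dual to $p$. Along the way we show that a single dimension-free kernel turns every $p$-norm margin $\gamma$ into a Euclidean margin of order $\gamma^{\max(p,q)/2}$, which is optimal.

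## 1 INTRODUCTION

Servedio [13] showed that a transformed center of mass of a sample is a weak hypothesis for any halfspace with $p$-norm margin $\gamma$, where $p\geq 2$. Boosting this weak learner gives a PAC algorithm with sample complexity $\tilde O(1/(\gamma^2\epsilon))$ at error $\epsilon$. The value of $p$ enters this bound only through the definition of the margin.

The weak learner of [13] has its advantage on the sample that it is given. The guarantee on fresh examples comes from a margin bound, which is vacuous below $1/\gamma^2$ examples. It is therefore natural to ask how many examples weak learning itself requires. Does the advantage grow gradually with the sample, or does it appear only near the strong learning threshold? Does the answer depend on $p$?

We show that it grows gradually, at a rate that depends on $p$. For $p\ge2$, a sample of size $m\le1/\gamma^2$ gives advantage $(m\gamma^2)^{p/2}$ up to logarithmic factors. Thus a small advantage $\alpha\ge\gamma^p$ can be obtained from about $\alpha^{2/p}/\gamma^2$ examples. Nothing in this bound depends on the dimension, and any constant fraction of $1/\gamma^2$ examples gives a constant advantage.

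For $p=2$, the setting of the Perceptron algorithm, the resulting rate $m\gamma^2$ is optimal. For $1<p<2$ we show that the optimal rate is again linear in $m$. For $p>2$ our learner also handles block $p$-norms, and for these its rate is optimal at every $m$. For the ordinary $p$-norm with $p>2$ our bounds match when $m$ is bounded. For large $m$ they show that the exponent of $m\gamma^2$ is strictly greater than one, but they determine it only to within a factor of two. Our results concern sample size, and the general learner does not run in polynomial time.

Section 2 gives definitions. Section 3 treats learning from one example and splits a $p$-norm functional into a Perceptron-like part and a Winnow-like part. Section 4 uses this splitting to construct the general learner. Section 5 proves upper bounds on the advantage, and Section 6 compares the results with the bounds for strong learning.

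### 1.1 RELATED WORK

The sample complexity of weak learning was studied by Goldman, Kearns and Schapire [8]. They showed that for some classes a constant number of examples suffices, while for parity functions weak learning is as costly as strong learning. Helmbold and Warmuth [10] obtained weak predictors by giving random labels to part of a sample, and Lemma 4 is a form of their idea. Blanc, Hayderi, Koch and Tan [4] note that a distribution-free weak learner with advantage $\alpha$ and $m$ examples yields a strong learner with $O(m/\alpha)$ examples. In this sense the linear rate that we obtain for $p\le2$ is the best that one could hope for. Kong and Valiant [11] use statistics that are polynomial in the data to estimate learnability from small samples under distributional assumptions. We know of no earlier work that determines the distribution-free advantage below the margin threshold, even for $p=2$.

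Strong learning with a margin in normed spaces is analyzed in [2, 12], and the online $p$-norm algorithms are due to Grove, Littlestone and Schuurmans [9]. The work closest to our kernel is that of Andoni, Błasiok and Filtser [1] on the communication needed to approximate a $p$-norm inner product, where the exponent $\max(2,p)$ governs one-way protocols. Our feature map is a dyadic version of the Mazur map, and the splitting follows the usual level-set method of interpolation theory [3]. The optimality of the kernel for $p>2$ can also be deduced from Forster's bound on the margin of Hadamard matrices [7].

## 2 PRELIMINARIES

Throughout, $1<p<\infty$ and $1/p+1/q=1$. The dual of any other exponent $s$ is written $s'$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We write $d(\cdot,\cdot)$ for Hamming distance and $t_+$ for $\max(t,0)$.

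If the coordinates are partitioned into blocks $I$, the *block $p$-norm* is
$$\|x\|_{(p)}=\Big(\sum_I\|x_I\|_p^2\Big)^{1/2}.$$
Its dual is $\|\cdot\|_{(q)}$. With a single block it is the ordinary $p$-norm.

Besides the inequalities of Hölder, Minkowski, Hoeffding and Pinsker, we use three known facts. In the last two, $\varepsilon$ is a uniformly random sign vector.

**Smoothness** [9]: For $p\ge2$, let $J$ be the gradient of $\frac12\|\cdot\|_{(p)}^2$. Then
$$\tfrac12\|z+x\|_{(p)}^2\le\tfrac12\|z\|_{(p)}^2+J(z)\cdot x+\tfrac{p-1}2\|x\|_{(p)}^2.$$
The block version follows from the ordinary one by summing over blocks. Consequently the online mistake bound $(p-1)/\gamma^2$ holds for block norms as well.

**Khintchine Inequality:** $(\mathbb E|\varepsilon\cdot v|^r)^{1/r}\le\sqrt r\,\|v\|_2$ for $r\ge2$.

**Convex Concentration** [5, Theorem 6.10]: If $Z$ is convex and $D$-Lipschitz in the Euclidean norm, then $\Pr[Z(\varepsilon)>\mathbb EZ+t]\le e^{-t^2/(8D^2)}$ for $t>0$.

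### 2.1 THE LEARNING CURVE

An *instance with margin* $\gamma\in(0,1]$ consists of a vector $u\in\mathbb R^n$ with $\|u\|_q\le1$ and a distribution over examples $(x,y)\in\mathbb R^n\times\{-1,1\}$ such that, with probability one,
$$\|x\|_p\le1,\qquad y\,(u\cdot x)\ge\gamma .$$
In the notation of [13], $\gamma$ is $\delta_{u,X}/(\|u\|_q\|X\|_p)$.

A learner knows $n$, $p$ and $\gamma$, may be randomized, and receives $m\ge1$ independent examples. It outputs a hypothesis $h$ with values in $[-1,1]$. Its *advantage* is $\mathbb E[yh(x)]$, where the expectation is over the sample, the learner's coins and a fresh example $(x,y)$. If the advantage is $\alpha$, then predicting a random sign with mean $h(x)$ errs with probability $(1-\alpha)/2$.

Let $A_p(m,\gamma)$ be the supremum of the advantages that a learner can guarantee on all instances in all dimensions. Let $A_{(p)}(m,\gamma)$ be the same quantity for block norms, with arbitrary blocks that are known to the learner. Then $A_{(p)}\le A_p$, with equality for $p=2$.

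## 3 A ONE-EXAMPLE p-NORM WEAK LEARNER

The *level* of a nonzero real number $t$ is the integer $l$ with $2^l\le|t|<2^{l+1}$. For $s>1$ we define vectors indexed by pairs $(i,l)$, where $i$ is a coordinate and $l\in\mathbb Z$:
$$F_s(x)_{i,l}=\begin{cases}\frac12\,x_i\,2^{l(p/s-1)}&\text{if $x_i$ has level $l$,}\\0&\text{otherwise,}\end{cases}\qquad U_s(u)_{i,l}=2\,u_i\,2^{l(1-p/s)}.$$
The product of these two entries is $u_ix_i$ when $x_i$ has level $l$, and is zero otherwise.

Put $\nu_i=|u_i|^{q-1}$, so that $|u_i|=\nu_i^{p-1}$ and $\sum_i\nu_i^p=\|u\|_q^q$. Given $\beta>0$, call $(i,l)$ *high* if $2^l\ge\beta\nu_i$ and *low* otherwise.

**Lemma 1** *Let $\|x\|_p\le1$, $\|u\|_q\le1$ and $s\ne p$. Then $\|F_s(x)\|_s\le1$. Let $U_s^\beta(u)$ be the restriction of $U_s(u)$ to the high pairs if $s<p$, and to the low pairs if $s>p$. Then*
$$\|U_s^\beta(u)\|_{s'}\le\frac{2\,\beta^{1-p/s}}{1-2^{-|1-p/s|}}.$$

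**Proof:** For each $i$ at most one entry $F_s(x)_{i,l}$ is nonzero, and its magnitude is at most $2^{lp/s}\le|x_i|^{p/s}$. This gives the first claim.

Let $\kappa=(1-p/s)s'$. Since $(p-1)s'+\kappa=p$, for $u_i\neq0$ we have
$$|U_s(u)_{i,l}|^{s'}=2^{s'}\nu_i^p\,(2^l/\nu_i)^\kappa .$$
Over the retained values of $l$, the last factor forms a geometric series with sum at most $\beta^\kappa/(1-2^{-|\kappa|})$. Summing over $i$ and taking $s'$-th roots gives the second claim. ■

**Theorem 2** *There is a map $\phi$ from the unit ball of the $p$-norm to the unit ball of a Hilbert space, independent of $\gamma$, under which every instance with margin $\gamma$ has Euclidean margin at least $c\gamma^{\max(p,q)/2}$. Consequently $A_p(1,\gamma)\ge c\gamma^{\max(p,q)}$.*

**Proof:** For $p=2$ take the identity. Otherwise let $\phi=F_2$ and $a=U_2^\beta(u)$, so that $\|a\|_2\le C\beta^{1-p/2}$.

If $p>2$, the terms $u_ix_i$ missing from $a\cdot\phi(x)$ have $|x_i|\le2\beta\nu_i$. Their total magnitude is at most $2\beta$, and we take $\beta=\gamma/4$.

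If $p<2$, the missing terms have $|x_i|\ge\beta\nu_i$, so $|u_ix_i|\le\beta^{1-p}|x_i|^p$. Their total magnitude is at most $\beta^{1-p}$, and we take $\beta=(2/\gamma)^{q-1}$.

In both cases $y\,(a\cdot\phi(x))\ge\gamma/2$ and $\|a\|_2\le C\gamma^{1-\max(p,q)/2}$, which proves the first claim. Given one example $(x_1,y_1)$, output $h(x)=y_1\,\phi(x_1)\cdot\phi(x)$. Its advantage is $\|\mathbb E\,y\phi(x)\|_2^2$, which is at least the square of the Euclidean margin. ■

For $p>2$ this proof discards the low pairs, which forces $\beta$ to be of order $\gamma$. With $m$ examples we will be able to take $\beta$ close to $\gamma\sqrt m$. The low pairs are then no longer negligible pointwise, but they form a functional whose norm is small for an exponent close to one, as in the analysis of Winnow.

**Corollary 3** *Let $p\ge2$ and $r\ge2p$. There are maps $\phi,\psi$ on the unit ball of the block $p$-norm, with $\|\phi(x)\|_2\le1$ and $\|\psi(x)\|_{(r)}\le1$, that have the following property. For all $\|u\|_{(q)}\le1$ and $\beta>0$ there are vectors $a,b$ such that, on this ball,*
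$$u\cdot x=a\cdot\phi(x)+b\cdot\psi(x),\qquad\|a\|_2\le C\beta^{1-p/2},\qquad\|b\|_{(r')}\le7\beta^{1-p/r}.$$

**Proof:** If $p=2$, take $\phi(x)=x$, $a=u$, $\psi=0$ and $b=0$. If $p>2$ and there is one block, take $\phi=F_2$, $\psi=F_r$, $a=U_2^\beta(u)$ and $b=U_r^\beta(u)$.

With several blocks, apply this construction to $x_I/\|x_I\|_p$ and $u_I/\|u_I\|_q$. Then multiply the features by $\|x_I\|_p$ and the weights by $\|u_I\|_q$. Zero blocks are mapped to zero. ■

## 4 FROM ONE EXAMPLE TO MANY

In this section $p\ge2$, the norm is a block norm, and $\rho=\gamma\sqrt m\le1$. Set
$$L=\lceil C_0\log(2/\rho)\rceil,\qquad r=L,\qquad\beta=\frac{\rho}{700\sqrt L}.$$
Here $C_0$ is a sufficiently large constant depending on $p$. The constants in the proofs below do not depend on $C_0$. We may assume that $L\ge2p$ and $\beta^{-p/L}\le2$.

Apply Corollary 3, then divide $\phi$ by $4\sqrt L$ and multiply $a$ by $4\sqrt L$. We obtain
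$$\|\phi(x)\|_2^2\le\frac1{16L},\qquad\|a\|_2\le B:=CL^{p/4}\rho^{1-p/2},\qquad\|b\|_{(r')}\le14\beta.\tag{1}$$

We construct two learners. The first uses ridge regression on the features $\phi$. The second succeeds when the labels are far from every sign vector that looks random. We then show that they cannot both fail.

### 4.1 FROM STATISTICS TO PREDICTIONS

Let $R(X,\varepsilon)$ be a bounded function of a sequence $X$ of $N$ points and a vector $\varepsilon$ of $N$ signs. Define
$$\tilde R(X,y)=\min_\varepsilon\,\big[R(X,\varepsilon)+d(y,\varepsilon)\big].$$
Then $\tilde R\le R$, and flipping one sign changes $\tilde R$ by at most one. Figure 1 turns $R$ into a hypothesis with values in $[-1,1]$.

> **Input:** $N-1$ labeled examples and a point $x$
>
> 1. Choose $j$ uniformly from $\{1,\dots,N\}$.
> 2. Form $X$ by inserting $x$ at position $j$ among the example points.
> 3. Keep the labels $y_{<j}$, and replace the labels after position $j$ by random signs $\varepsilon_{>j}$.
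> 4. Return $h(x)=\tilde R(X,(y_{<j},1,\varepsilon_{>j}))-\tilde R(X,(y_{<j},-1,\varepsilon_{>j}))$.

Figure 1: The learner $\mathtt{Hybrid}(R)$.

**Lemma 4** *Let $(X,y)$ be a sample of size $N$, and let $\varepsilon$ be an independent uniform sign vector. The advantage of $\mathtt{Hybrid}(R)$ is at least*
$$\frac2N\big(\mathbb E\tilde R(X,y)-\mathbb ER(X,\varepsilon)\big).$$

**Proof:** Let $E_j=\mathbb E\tilde R(X,(y_{\le j},\varepsilon_{>j}))$. For a given $j$, the fresh example plays the role of $(x_j,y_j)$. The quantity $y_jh(x_j)$ is twice the difference between the value of $\tilde R$ with $y_j$ in position $j$ and its mean with a random sign there. Its expectation is therefore $2(E_j-E_{j-1})$. Averaging over $j$ gives $2(E_N-E_0)/N$, and $E_0\le\mathbb ER(X,\varepsilon)$. ■

### 4.2 THE RIDGE STATISTIC

For points $X=(x_1,\dots,x_N)$, let $K$ be the Gram matrix of the vectors $\phi(x_j)$, and put
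$$G=(I+K)^{-1},\qquad H=I-G.$$
These are the residual matrix and the hat matrix of ridge regression; the same normalization underlies the second-order Perceptron [6]. Both lie between $0$ and $I$ in the semidefinite order, and $H\preceq K$. Define
$$Q(X,y)=\sum_{j\ne k}H_{jk}y_jy_k,\qquad\Gamma(X,y)=\sum_j\big(|(Hy)_j|-\tfrac12\big)_+^2 .$$

Row $j$ of $H$ has squared length $(H^2)_{jj}\le K_{jj}\le1/(16L)$. For every $X$, Hoeffding's inequality therefore gives
$$\mathbb E_\varepsilon\Gamma(X,\varepsilon)\le N\int_0^\infty4t\,e^{-8L(t+1/2)^2}\,dt\le Ne^{-2L}.\tag{2}$$

Let
$$\theta=\mathbb E\sum_{j=1}^m(Gy)_j\,\phi(x_j)$$
be the expected ridge regression weight vector on a sample of size $m$. The next lemma is proved in Appendix A.

**Lemma 5** *On a sample of size $m+1$ we have $\mathbb EQ(X,y)\ge\|\theta\|_2^2$.*

**Corollary 6** *There is a learner that uses $m$ examples and has advantage at least $\|\theta\|_2^2/(8m)-e^{-L}$ on every instance.*

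**Proof:** Take $N=m+1$ and $R=(Q+2\Gamma)/8$. Suppose that $d(y,\varepsilon)=d$. Using $4|t|\le4+2(|t|-\frac12)_+^2$, we get
$$\begin{aligned}Q(X,y)-Q(X,\varepsilon)&=2(y-\varepsilon)^TH\varepsilon+(y-\varepsilon)^TH(y-\varepsilon)\\&\le4\sum_{j:\,y_j\ne\varepsilon_j}|(H\varepsilon)_j|+4d\\&\le8d+2\Gamma(X,\varepsilon).\end{aligned}$$
Hence $\tilde R\ge Q/8$. Since $\mathbb E_\varepsilon Q(X,\varepsilon)=0$, the claim follows from (2) and Lemmas 4 and 5. ■

### 4.3 TYPICAL SIGN VECTORS

We would like to deduce from the margin that $\theta$ is long. There are two obstacles. A few examples with very large margin can use up the fit of ridge regression, and the margin may be carried by $b$ rather than by $a$. We show that either event makes the labels visibly different from random signs.

Fix points $X=(x_1,\dots,x_m)$. Write $\|g\|_G=(g^TGg)^{1/2}$, so that $\|g\|_G\le\|g\|_2$. Put
$$D=B+20pL,\qquad V=\big\{(b\cdot\psi(x_j))_{j\le m}:\|b\|_{(r')}\le14\beta\big\}.$$
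For $O\subseteq\{1,\dots,m\}$, let $\mathbb R^O$ be the space of vectors supported on $O$. Call $\varepsilon\in\{-1,1\}^m$ *typical* if it satisfies the following three conditions.

**(T1)** $\Gamma(X,\varepsilon)\le me^{-L}$.

**(T2)** For every $t_i=2^i/\sqrt m$ with $i=0,\dots,L$, and every $v$ with $\|v\|_{(q)}\le1$,
$$\#\{j:|v\cdot x_j|>2t_i\}\le4\,\#\{j:\varepsilon_j(v\cdot x_j)<0\}+40pL/t_i^2 .$$

**(T3)** For every $O$, and every $g\in V+\mathbb R^O$ with $\|g\|_G\le D$,
$$\varepsilon^TGg\le m\gamma/16+6D\sqrt{L|O|}+3D\sqrt{me^{-L}}.$$

The set $\mathcal T_X$ of typical vectors does not depend on the target $u$, so the learner can use it. The following lemma is proved in Appendix B.

**Lemma 7** *For every $X$, a uniform sign vector is typical with probability at least $1-4e^{-L}$.*

Now let $y$ be the true labels of $X$. Let $f$, $f^a$ and $f^b$ be the vectors with entries $u\cdot x_j$, $a\cdot\phi(x_j)$ and $b\cdot\psi(x_j)$. Then $f=f^a+f^b$ and $f^b\in V$. If $\Phi$ is the matrix with rows $\phi(x_j)$, then $\Phi^TG\Phi\preceq I$, and so $\|f^a\|_G\le B$ by (1).

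**Lemma 8** *If $\varepsilon$ is typical and $d=d(y,\varepsilon)$, then*
$$y^TGf^a\ge m\gamma/4-CD\sqrt{Ld}.$$

**Proof:** Let $O$ consist of the $d$ positions where $y$ and $\varepsilon$ differ, together with the positions of the $4d+\lfloor40pLm4^{-L}\rfloor$ largest values of $|f_j|$ (or all positions, if this number exceeds $m$). Thus
$$|O|\le5d+40pLm4^{-L}.\tag{3}$$
Let $f^\circ$ be $f$ with its entries in $O$ set to zero.

We first bound $\|f^\circ\|_2$. Exactly $d$ positions have $\varepsilon_jf_j<0$. By (T2) with $v=u$, at most $40pL/t_i^2$ entries of $f^\circ$ exceed $2t_i$ in magnitude, and none exceeds $2t_L$. Grouping the entries by magnitude gives
$$\|f^\circ\|_2^2\le m(2t_0)^2+\sum_{i<L}(4t_i)^2\,\frac{40pL}{t_i^2}=4+640pL^2\le(20pL)^2 .$$

Outside $O$ we have $\varepsilon_jf_j=|f_j|\ge\gamma$. By the Cauchy–Schwarz inequality and (T1),
$$\begin{aligned}\varepsilon^TGf^\circ&=\sum_{j\notin O}|f_j|\big(1-\varepsilon_j(H\varepsilon)_j\big)\\&\ge\tfrac12\|f^\circ\|_1-\|f^\circ\|_2\sqrt{\Gamma(X,\varepsilon)}\\&\ge\tfrac12m\gamma-\tfrac12\sqrt{|O|}-D\sqrt{me^{-L}}.\end{aligned}\tag{4}$$
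The last step uses $|O|\gamma\le\sqrt{|O|}\,\rho\le\sqrt{|O|}$.

Next let $g=f^\circ-f^a$. Then $\|g\|_G\le20pL+B=D$. We also have $g=f^b-(f-f^\circ)\in V+\mathbb R^O$, so (T3) applies to $g$. Finally,
$$y^TGf^a=\varepsilon^TGf^\circ-\varepsilon^TGg+(y-\varepsilon)^TGf^a,$$
and the last term has magnitude at most $2B\sqrt d$. Combining (3), (4) and (T3) yields
$$y^TGf^a\ge\tfrac7{16}m\gamma-CD\sqrt{Ld}-CDL\sqrt m\,e^{-L/2}.$$
Since $D$ is bounded by a polynomial in $L$ and $1/\rho$, a large $C_0$ makes the final term at most $\sqrt m\rho/8=m\gamma/8$. ■

### 4.4 THE LEARNING CURVE FROM BELOW

**Theorem 9** *Let $2\le p<\infty$ and $\rho=\gamma\sqrt m\le1$. Then*
$$A_p(m,\gamma)\ge A_{(p)}(m,\gamma)\ge\frac{c\,\rho^p}{\log^{p/2+2}(2/\rho)}.$$

**Proof:** Let $\Delta=\mathbb E\,d(y,\mathcal T_X)$ for a sample of size $m$. Apply Lemma 8 with a typical vector nearest to $y$, and take expectations. Since $\mathbb E\,y^TGf^a=a\cdot\theta$, Jensen's inequality gives
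$$B\|\theta\|_2+CD\sqrt{L\Delta}\ge m\gamma/4 .$$
It follows that
$$\|\theta\|_2^2+\Delta\ge\frac{c\,m^2\gamma^2}{LD^2}.\tag{5}$$

Take $N=m$ and $R(X,\varepsilon)=d(\varepsilon,\mathcal T_X)$ in Lemma 4. Here $\tilde R=R$, and $\mathbb E_\varepsilon R\le4me^{-L}$ by Lemma 7. This learner therefore has advantage at least $2\Delta/m-8e^{-L}$.

Toss a fair coin to choose between this learner and that of Corollary 6. By (5), the resulting advantage is at least
$$\frac{\|\theta\|_2^2+\Delta}{16m}-5e^{-L}\ge\frac{c\rho^2}{LD^2}-5e^{-L}.$$
By (1) we have $D^2\le CL^{p/2+1}\rho^{2-p}$. The first term on the right is thus at least $c\rho^p/L^{p/2+2}$. For large $C_0$ the second term is at most half of this. ■

For $p=2$ the proof works unchanged in any Hilbert space. We may therefore apply it after the feature map of Theorem 2, which gives the following.

**Corollary 10** *Let $1<p\le2$ and $\tau=m\gamma^q\le1$. Then $A_p(m,\gamma)\ge c\,\tau/\log^3(2/\tau)$.*

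## 5 LIMITS ON THE ADVANTAGE

Our first construction places independent parity functions on disjoint groups of coordinates.

**Theorem 11** *For all $m\ge1$ and $0<\gamma\le1$ the following hold.*

*(a) $A_{(p)}(m,\gamma)\le4(m\gamma^2)^{p/2}$.*

*(b) $A_p(m,\gamma)\le4m^{p-1}\gamma^p$.*

*(c) $A_p(m,\gamma)\le4m\gamma^q$.*

**Proof:** Take $k\ge m$ groups of $n=2^\ell$ coordinates, and index each group by $\mathbb F_2^\ell$. A random point is formed by choosing a group $i$ and a vector $z\in\mathbb F_2^\ell$ uniformly. It has entry $n^{-1/p}(-1)^{z\cdot w}$ at coordinate $w$ of group $i$, and zeros in the other groups.

For each group choose a uniform $w_i\in\mathbb F_2^\ell$ and a uniform sign $s_i$. Label the point $(i,z)$ by $s_i(-1)^{z\cdot w_i}$. Let $u$ be proportional to the vector with entry $s_i$ at coordinate $w_i$ of each group $i$ and zeros elsewhere. After normalization its margin is $k^{-1/2}n^{-1/p}$ for the block norm whose blocks are the groups. For the ordinary norm its margin is $k^{-1/q}n^{-1/p}$.

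Given the sample, the label of a fresh point $(i,z)$ is unbiased unless $z$ lies in the affine span of the sampled vectors of group $i$. If there are $j$ such vectors, this has probability at most $(2^j-1)/n$. Averaged over the target, the advantage of any learner is therefore at most
$$\frac{\mathbb E\,2^j-1}n=\frac{(1+1/k)^m-1}n\le\frac{2m}{kn}.$$

Each claim is trivial unless its right side is less than one. For (a), take $k=m$ and let $n$ be the largest power of two not exceeding $(m\gamma^2)^{-p/2}$. For (b), do the same with $1/(m^{p-1}\gamma^p)$. For (c), take $n=1$ and $k=\lfloor\gamma^{-q}\rfloor$. ■

For the ordinary $p$-norm with $p>2$, part (b) is weak when $m$ is large. The next bound holds uniformly in $m$ and is proved in Appendix C.

**Theorem 12** *Let $p>2$, $\rho=\gamma\sqrt m\le1$, and $\bar p=\max\{4p/(p+2),\,p/2\}$. Then $\bar p>2$ and*
$$A_p(m,\gamma)\le C\rho^{\bar p}\log^C(2/\rho).$$

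## 6 DISCUSSION

The table collects our bounds below the strong learning threshold. The symbols $\tilde\Theta$, $\tilde\Omega$ and $\tilde O$ hide factors polylogarithmic in the reciprocal of the displayed quantity.

| Setting | Optimal advantage |
|---|---|
| $p$-norm, $1<p<\infty$, bounded $m$ | $\Theta(\gamma^{\max(p,q)})$ |
| $p$-norm, $1<p\le2$ | $\tilde\Theta(m\gamma^q)$ |
| block $p$-norm, $p\ge2$ | $\tilde\Theta((m\gamma^2)^{p/2})$ |
| $p$-norm, $p>2$ | $\tilde\Omega((m\gamma^2)^{p/2})$ and $\tilde O((m\gamma^2)^{\bar p/2})$ |

The mistake bounds of [9] and the PAC bounds of [13] depend on $\gamma$ in the same way for all $p\ge2$. Theorems 9 and 12 show that weak learning separates $p=2$ from every larger $p$.

### 6.1 p ≤ 2 AND THE PERCEPTRON ALGORITHM

For $p=2$ each example is worth an advantage of about $\gamma^2$, from the first example until strong learning begins. Hypotheses of the form used by the weak learner of [13] cannot achieve this. A linear functional of norm at most one has advantage at most $\|\mathbb E\,yx\|_2$, which can equal $\gamma$.

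Theorem 2 also shows that the Perceptron algorithm, run with the kernel of $\phi$, makes $O(\gamma^{-\max(p,q)})$ mistakes on halfspaces with $p$-norm margin $\gamma$. For $p\le2$ this is optimal among all online algorithms, since $\lfloor\gamma^{-q}\rfloor$ coordinate vectors are shattered with margin $\gamma$. For no $p$ can another kernel improve the Euclidean margin by more than a constant factor. Its one-example learner would contradict Theorem 11.

### 6.2 p = ∞ AND WINNOW

The exponent $\bar p$ tends to infinity with $p$, and at $p=\infty$ no dimension-free advantage remains. The parity construction with one group has margin one in the $\infty$-norm and permits advantage at most $2^m/n$.

## 7 OPEN QUESTIONS

The main gap concerns the ordinary $p$-norm with $p>2$ and large $m$, where the exponent of $\rho$ lies between $\bar p$ and $p$. Is the ordinary norm easier than the block norm in this regime? It would also be interesting to achieve Theorem 9 in polynomial time, and to decide whether its logarithmic factors are necessary.

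## A PROOF OF LEMMA 5

For a sample $S$ of $m-1$ examples define
$$M=\Big(I+\sum_{x\in S}\phi(x)\phi(x)^T\Big)^{-1},\qquad\kappa(x,x')=\phi(x)^TM\phi(x'),$$
$$\mu_S=\mathbb E_{(x,y)}\,\frac{y\,M^{1/2}\phi(x)}{1+\kappa(x,x)}.$$

On a sample of size $m$, the identity $\Phi^TG=(I+\Phi^T\Phi)^{-1}\Phi^T$ gives
$$\sum_j(Gy)_j\,\phi(x_j)=\sum_jy_j\,(I+\Phi^T\Phi)^{-1}\phi(x_j).$$
By the Sherman–Morrison formula, the $j$th term on the right is $y_jM\phi(x_j)/(1+\kappa(x_j,x_j))$, where $S$ consists of the other examples. Hence $\theta=m\,\mathbb E[M^{1/2}\mu_S]$. Since $M\preceq I$,
$$\|\theta\|_2^2\le m^2\,\mathbb E\|\mu_S\|_2^2.\tag{6}$$

Now take a sample of size $m+1$. Let $S$ consist of all but its first two examples, and write $\kappa_{jk}=\kappa(x_j,x_k)$. By the Schur complement formula, the leading $2\times2$ block of $G$ is the inverse of $I+(\kappa_{jk})_{j,k\le2}$. Therefore
$$H_{12}=\frac{\kappa_{12}}{(1+\kappa_{11})(1+\kappa_{22})-\kappa_{12}^2}=\sum_{i\ge0}\frac{\kappa_{12}^{2i+1}}{(1+\kappa_{11})^{i+1}(1+\kappa_{22})^{i+1}}.$$
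The series converges uniformly, because $|\kappa_{12}|\le1/16$.

Fix $S$. Powers of a positive semidefinite kernel are positive semidefinite, so every term of the series is such a kernel in $(x_1,x_2)$. The first two examples are independent and identically distributed. Each term multiplied by $y_1y_2$ therefore has nonnegative expectation, and the term $i=0$ contributes exactly $\|\mu_S\|_2^2$. Summing over ordered pairs of examples gives
$$\mathbb EQ(X,y)\ge(m+1)m\,\mathbb E\|\mu_S\|_2^2,$$
and the lemma follows from (6). ■

## B PROOF OF LEMMA 7

**Condition (T1).** By (2) and Markov's inequality, (T1) fails with probability at most $e^{-L}$.

**Condition (T2).** Fix $t=t_i$. We may assume that $t<1/2$, since otherwise the left side of (T2) is zero. Following Zhang [14], we build a cover by running the online $p$-norm algorithm.

Given $v$ with $\|v\|_{(q)}\le1$, start from $z=0$. While some $j$ has $|(v-J(z))\cdot x_j|>t$, add $\pm\frac t{p-1}x_j$ to $z$, using the sign of $(v-J(z))\cdot x_j$. By smoothness, each step lowers
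$$\tfrac12\|z\|_{(p)}^2-v\cdot z$$
by at least $t^2/(2(p-1))$. This quantity starts at zero and is never below $-1/2$. The process thus stops within $k=\lfloor(p-1)/t^2\rfloor$ steps, at a vector $w=J(z)$ with $|(v-w)\cdot x_j|\le t$ for all $j$.

The final $z$ is determined by a multiset of at most $k$ of the $2m$ vectors $\pm x_j$. Since $2m/k\le4mt^2\le4^{L+1}$, the number of possible vectors $w$ is at most
$$\binom{2m+k}k\le\big(e(1+2m/k)\big)^k\le e^{4pL/t^2}.$$

For each such $w$ let $S_w=\{j:|w\cdot x_j|>t\}$. By Hoeffding's inequality, the probability that fewer than $|S_w|/4$ indices $j\in S_w$ have $\varepsilon_j(w\cdot x_j)<0$ is at most $e^{-|S_w|/8}$. Take a union bound over all $t$ and all $w$ with $|S_w|\ge40pL/t^2$. The total probability is at most $(L+1)e^{-pL}\le e^{-L}$.

Outside this event (T2) holds. Indeed, $S_w$ contains every $j$ with $|v\cdot x_j|>2t$, and on $S_w$ the numbers $v\cdot x_j$ and $w\cdot x_j$ have the same strict sign.

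**Condition (T3).** Let $\Psi$ be the matrix with rows $\psi(x_j)$, and write $\Psi_i$ for its columns. For an $m\times m$ matrix $T$ of operator norm at most one, put
$$W_T(\varepsilon)=\sup_{v\in V}\varepsilon^TTv=14\beta\,\|\Psi^TT^T\varepsilon\|_{(r)}.$$
For each block $I$, the inequalities of Khintchine and Minkowski give
$$\Big(\mathbb E\sum_{i\in I}|\varepsilon^TT\Psi_i|^r\Big)^{2/r}\le r\Big(\sum_{i\in I}\|\Psi_i\|_2^r\Big)^{2/r}\le r\sum_j\|\psi(x_j)_I\|_r^2 .$$
Summing over blocks, again by Minkowski's inequality with exponent $r/2$, we obtain
$$(\mathbb EW_T^r)^{1/r}\le14\beta\sqrt{rm}=m\gamma/50.\tag{7}$$
Since $r=L$, Markov's inequality shows that $W_G\le m\gamma/16$ except with probability $e^{-L}$. This handles the case $O=\emptyset$.

Now let $|O|=s\ge1$, and define
$$Z_O(\varepsilon)=\sup\{\varepsilon^TGg:\ g\in V+\mathbb R^O,\ \|g\|_G\le D\}.$$
This function is convex. It is $D$-Lipschitz because $\|Gg\|_2\le\|g\|_G$.

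Let $\Pi$ be the orthogonal projection onto the $s$-dimensional space $G^{1/2}\mathbb R^O$, and let $T=G^{1/2}(I-\Pi)G^{1/2}$. Since $T$ vanishes on $\mathbb R^O$,
$$Z_O(\varepsilon)\le D\,\|\Pi G^{1/2}\varepsilon\|_2+W_T(\varepsilon).$$
By (7), $\mathbb EZ_O\le D\sqrt s+m\gamma/50$. By convex concentration,
$$Z_O\le m\gamma/50+D\sqrt s+D\sqrt{8(3sL+me^{-L})}$$
except with probability $\exp(-3sL-me^{-L})$. This bound implies the one in (T3).

Since $\log(ez)\le z$ for $z>0$, the number of sets of size $s$ is at most
$$(em/s)^s\le\exp(sL+me^{-L}).$$
The total failure probability over nonempty $O$ is therefore at most $\sum_{s\ge1}e^{-2sL}\le e^{-L}$. Adding the four failure probabilities proves the lemma. ■

## C PROOF OF THEOREM 12

We hide a small bias in a small fraction of the coordinates of a random finite set of points. We also give the points a slight negative correlation, which cancels the effect of the bias on second moments.

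**The construction.** Let $\xi\le1/2$ and $\delta\le1$ be reciprocals of positive integers, and let $L\ge p$ be an integer. Put
$$\mu=\frac\xi{\sqrt{2m}},\qquad M=\frac1{\delta\mu^2},\qquad n=LM,\qquad s=\delta n=\frac L{\mu^2}.$$
Let $\sigma\in\{-1,0,1\}^n$ have independent entries, each taking the values $1$ and $-1$ with probability $\delta/2$ apiece. Let $Z$ be the $M\times n$ matrix whose $i$th column is $\mu\sigma_i\mathbf 1+g_i$. Here the $g_i$ are independent centered Gaussian vectors with covariance $I-\mathbf 1\mathbf 1^T/M$, independent of $\sigma$. Write $Z_j$ for the rows of $Z$.

Each entry of $Z$ has $L$th absolute moment at most $(2\sqrt L)^L$. By the inequalities of Jensen and Markov,
$$\|Z_j\|_p\le\Lambda:=6\sqrt L\,n^{1/p}$$
except with probability $e^{-L}$. Let $\tilde Z_j=Z_j/\Lambda$ when this bound holds, and $\tilde Z_j=0$ otherwise. Define
$$u_0=\frac\sigma{(2s)^{1/q}},\qquad\gamma_0=\frac{\mu s}{4\Lambda(2s)^{1/q}},\qquad\lambda_j=(\gamma_0-u_0\cdot\tilde Z_j)_+ .$$
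Note that $\mu\delta^{1/p}/(48\sqrt L)\le\gamma_0\le\mu$.

To repair the margin deficits $\lambda_j$, we add coordinates indexed by $\omega\in\{-1,1\}^M$. Let
$$v_j=2^{-M/p}(\omega_j)_\omega,\qquad v_j^*=2^{-M/q}(\omega_j)_\omega .$$
These two families are biorthogonal, and $\|v_j\|_p=1$. Since $q\le2$, we also have $\|\sum_jt_jv_j^*\|_q\le\|t\|_2$ for every $t$. Choose independent uniform signs $y_j$, and set
$$x_j=\tfrac12\big(y_j\tilde Z_j,\ v_j\big),\qquad u=\tfrac12\Big(u_0,\ \sum_j\lambda_jy_jv_j^*\Big).$$
The distribution is uniform over the $M$ examples $(x_j,y_j)$. We always have $\|x_j\|_p\le1$ and $y_j(u\cdot x_j)\ge\gamma_0/4$.

**The norm of the target.** Let $\mathcal E$ be the event $s/2\le\|\sigma\|_1\le2s$. By the Chernoff bound it fails with probability at most $2e^{-L/8}$. On $\mathcal E$ we have $\|u_0\|_q\le1$.

Given such a $\sigma$, the variable $4\sigma\cdot Z_j/(\mu s)$ is Gaussian with mean at least $2$ and variance at most $32/L$. Hence
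$$\mathbb E[\lambda_j^2\mathbf 1_{\mathcal E}]\le\gamma_0^2e^{-L}+\gamma_0^2\,\mathbb E\Big[\Big(1-\frac{4\sigma\cdot Z_j}{\mu s}\Big)_+^2\mathbf 1_{\mathcal E}\Big]\le C\gamma_0^2e^{-cL}.$$
Since $M\gamma_0^2\le1/\delta$, Markov's inequality applied to $\|\lambda\|_2^2\mathbf 1_{\mathcal E}$ gives
$$\Pr[\,\|u\|_q>1\,]\le C\delta^{-1}e^{-cL}.\tag{8}$$

**The information in a sample.** Restrict one column of $Z$ to $2m$ distinct rows. Its component orthogonal to $\mathbf 1$ is standard Gaussian. Its component along $\mathbf 1/\sqrt{2m}$ is independent of the former and is distributed as
$$W=\xi\sigma_1+\sqrt{1-\delta\xi^2}\,g,$$
where $g$ is standard Gaussian. Write
$$\mathbb E\,e^{tW-t^2/2}=\big(1+\delta(\cosh\xi t-1)\big)\,e^{-\delta\xi^2t^2/2}=\sum_kc_kt^k.$$
The odd coefficients vanish, and so does $c_2$. Every nonconstant term contains a factor $\delta$, so comparison with the series of $e^{\xi^2t^2}$ gives $|c_{2j}|\le\delta\xi^{2j}/j!$ for $j\ge1$. By Parseval's identity for Hermite polynomials,
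$$\chi^2(W\,\|\,g)=\sum_{k\ge1}k!\,c_k^2\le\delta^2\sum_{j\ge2}(4\xi^4)^j\le22\,\delta^2\xi^8.$$
The columns are independent. The relative entropy of $2m$ distinct rows from standard Gaussian measure is therefore at most $22n\delta^2\xi^8=44Lm\delta\xi^6$.

Let $\mathcal K_k$ be the expected relative entropy from standard Gaussian measure of one row, conditioned on $k$ other rows. By exchangeability and convexity, $\mathcal K_k$ is nondecreasing in $k$. The chain rule then gives
$$\mathcal K_k\le44L\delta\xi^6\qquad\text{for all }k\le m.$$

The index $j$ of a fresh example occurs in the sample with probability at most $m/M=\delta\xi^2/2$. Suppose that it does not, and condition on all indices, the sampled rows and labels, and the learner's coins. Averaged over $y_j$, the quantity $y_jh(x_j)$ is an odd function of $Z_j$ bounded by one. It thus has mean zero under standard Gaussian measure. By Pinsker's inequality, the advantage averaged over the construction is at most
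$$\delta\xi^2/2+\sqrt{88L\delta}\;\xi^3.\tag{9}$$

**The parameters.** Take $L=\lceil C_1\log(2/\rho)\rceil$ with $C_1$ large, and put $\rho'=300\sqrt L\rho$. If $\rho'>1/4$, then $\rho\ge c$ and the theorem is trivial. Otherwise, we will choose $\xi$ and $\delta$ with $\xi\delta^{1/p}\ge\rho'$. This ensures that $\gamma_0/4\ge\gamma$. It also gives $\delta\ge\rho^p$, so that (8) is at most $\rho^p/2$ for large $C_1$.

If $p\le6$, take $1/\xi=\lfloor(\rho')^{-p/(p+2)}\rfloor$ and $\delta=\xi^2$. If $p>6$, take $\xi=1/2$ and $1/\delta=\lfloor(2\rho')^{-p}\rfloor$. In both cases (9) is at most $C\sqrt L(\rho')^{\bar p}$.

Conditioning on the event $\|u\|_q\le1$, we conclude that every learner has advantage at most $C\sqrt L(\rho')^{\bar p}+\rho^p$ on some instance with margin $\gamma$. Since $\bar p\le p$, this proves the theorem. ■
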